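\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newenvironment{proof}{{\it Proof.}}{\hspace{\stretch{1}} $\square$\medskip}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{ssmptn}{Assumption}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{The rank of the semidefinite relaxation of sparse PCA\\ on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the rank of the solutions of the $l_1$-penalized semidefinite relaxation of sparse principal component analysis, for an $m\times n$ data matrix with independent standard Gaussian entries and $m$ proportional to $n$. Experiments on such data have returned rank-one solutions, which has motivated low-rank algorithms. We prove that this behavior does not persist in high dimension. For a penalty $\rho$ between $n^{-2/3+\varepsilon}$ and $\sqrt n/\mathrm{polylog}(n)$, with high probability every solution has rank $(c+o(1))\rho^{6/7}n^{4/7}$, with an explicit constant $c$, and is close in trace norm to a spectral truncation of the covariance matrix. For larger penalties, up to $\rho^2=m(2\log n-C\log\log n)$, the rank is at least $n/\mathrm{polylog}(n)$. The rank is one for $\rho=o(n^{-2/3})$, where the relaxation asymptotically returns the ordinary principal component, and for $\rho^2\ge 2m\log n$, where it selects a single variable.

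\section{Introduction}
\label{sec:intro}

A convex relaxation in a positive semidefinite matrix variable is most useful when its solution has a low rank. A solution of rank one solves the problem that was relaxed. A solution of rank $p\ll n$ can be searched for in the form $X=YY^T$ with $Y\in\mathbb{R}^{n\times p}$, at a fraction of the original cost \cite{BM03,JBAS08}. For a linear objective, a low-rank solution exists as soon as there are few constraints \cite{Bar95,Pat98}. For a nonlinear convex objective there is no such guarantee, and the low rank is an assumption.\\

This paper examines that assumption for the standard relaxation of sparse principal component analysis (PCA), due to \cite{AEJL07},
\begin{equation}
\label{eq:P}
\begin{array}{ll}
\underset{X\in\mathbb{S}^n}{\max} & f(X)=\Tr(\Sigma X)-\rho\sum_{i,j}|X_{ij}|\\
\text{s.t.} & \Tr(X)=1,\\
& X\succeq 0,
\end{array}
\end{equation}
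where $\Sigma=A^TA$ for a data matrix $A\in\mathbb{R}^{m\times n}$, and $\rho>0$ may depend on $n$. Journ\'ee, Bach, Absil and Sepulchre \cite{JBAS08} apply their rank-incremental algorithm to a smoothed version of (\ref{eq:P}) with square Gaussian matrices $A$. They report that (\ref{eq:P}) had a rank-one solution in every experiment they ran. We work in the same model, with an arbitrary aspect ratio.

\begin{ssmptn}
\label{ass:1}
The entries of $A$ are independent standard Gaussian variables, and $m/n\to\alpha\in(0,\infty)$ as $n\to\infty$.
\end{ssmptn}

Under this assumption, the rank goes through four regimes as the penalty increases. They are listed in Table~\ref{tbl:1}, in which
\begin{equation}
\label{eq:c}
c_\alpha=\Big(\frac{35}{4\pi}\Big)^{3/7}\Big(\frac{2\alpha^{1/4}}{3\pi(1+\sqrt\alpha)^2}\Big)^{4/7}.
\end{equation}
For square matrices $c_1\approx0.29$. With the penalty $\rho=5$ used in \cite{JBAS08}, the rank is thus asymptotic to about $1.15\,n^{4/7}$.

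\begin{table}[h]
\centerline{
\begin{tabular}{l l l}
\hline
\textbf{Penalty} & \textbf{Rank of every solution} & \\
\hline
$\rho=o(n^{-2/3})$ & $1$ & Theorem \ref{thm:tiny}\\
$n^{-2/3+\varepsilon}\le\rho\le\sqrt n\,(\log n)^{-40}$ & $(c_\alpha+o(1))\,\rho^{6/7}n^{4/7}$ & Theorem \ref{thm:law}\\
$\sqrt n\,(\log n)^{-40}\le\rho\le\sqrt{m(2\log n-1000\log\log n)}$ & $>n\,(\log n)^{-1000}$ & Theorem \ref{thm:full}\\
$\rho\ge\sqrt{2m\log n}$ & $1$ & Theorem \ref{thm:huge}\\
\hline
\end{tabular}}
\caption{Rank of the solutions of (\ref{eq:P}) under Assumption \ref{ass:1}, with probability tending to one. The constant $\varepsilon>0$ is arbitrary, and the powers of $\log n$ are not optimized.}
\label{tbl:1}
\end{table}

The two rank-one regimes are those in which the relaxation is not needed: it returns essentially the ordinary principal component in the first, and the variable of largest variance in the last. In the second regime, the entrywise penalty has a spectral effect. The solution is close to a multiple of the positive part of $\Sigma-\nu I$, for an explicit level $\nu$. In the third regime, matrices of low rank do not even solve (\ref{eq:P}) approximately. This contrasts with the max-cut relaxation, where the relative loss at rank $p$ is $O(1/p)$ \cite{MMMO17}.\\

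These results are asymptotic and do not contradict the computations of \cite{JBAS08}, which concern moderate sizes. They leave open two narrow windows of penalties, between the first two and between the last two rows of Table~\ref{tbl:1}. In the third regime they determine the rank only up to a logarithmic factor.\\

The rank of the sparse PCA relaxation has mostly been studied through the question whether it equals one. The support recovery theorem of \cite{AW09} assumes a rank-one solution, and \cite{KNV15} shows that this assumption fails for the constrained form of the relaxation when a planted component is not sparse enough. The authors of \cite{DZ25} give sufficient conditions for rank one, and a rounding guarantee that applies to low-rank solutions. Worst-case gaps are constructed in \cite{CPR16}. We are not aware of an earlier asymptotic formula for the rank. The closest results concern the max-cut relaxation, whose objective is linear. For a Gaussian cost, a rank of order $n^{2/5}$ was predicted in \cite{Has00,AM04} by balancing the cost of a low rank against the spacing of the top eigenvalues. Rigorous results on the rank for random costs appear in \cite{BN26,ORS27}. The exponent $6/7$ comes from a balance of the same kind.\\

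The proofs borrow several ideas. Splitting a kernel matrix into a linear part and a small remainder goes back to \cite{CS13,FM19}, and soft thresholding of $\Sigma$ is analyzed in \cite{DM16}. Low-rank matrices are counted through their sign patterns in \cite{SAJ04}, and through sparse bases in \cite{GRW18}. The main difficulty here is that the $l_1$ norm is not monotone on the positive semidefinite cone, so that a few large eigenvalues of $X$ might cancel the penalty created by the others. Lemmas \ref{lmm:rigid} and \ref{lmm:lowrank} deal with this by treating the spectrum of $X$ one scale at a time.\\

Section \ref{sec:opt} gives the optimality conditions of (\ref{eq:P}), and Section \ref{sec:rmt} collects estimates on random matrices. Sections \ref{sec:small} and \ref{sec:large} treat the second and the third regime. Section \ref{sec:one} treats the two rank-one regimes.

\section{Notations}

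We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices, $\cS=\{X\succeq0:\Tr(X)=1\}$ for the spectahedron, and $f^*$ for the optimal value of (\ref{eq:P}). The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the operator (or Euclidean), Frobenius, trace and entrywise $l_1$ norms. Note that $\|X\|_1\le n\|X\|_F$. The inner product is $\langle X,Z\rangle=\Tr(X^TZ)$, and $X_+$ is obtained from $X$ by setting its negative eigenvalues to zero. Eigenvalues are listed in decreasing order, and those of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. The $j$-th eigenvalue of a matrix of $\cS$ is at most $1/j$.\\

Assumption \ref{ass:1} holds throughout. We set
\[\ell=\log n,\qquad c_0=\sqrt{2/\pi}=\E|\xi|,\]
where $\xi$ is a standard Gaussian variable. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\varepsilon$. An event holds with high probability (w.h.p.) if its probability tends to one.\\

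Two standard facts are used repeatedly (see, e.g., \cite{Ver12}). A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\Lambda^2}$. The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, are within $\sqrt q+s$ of $\sqrt n$ except with probability $2e^{-s^2/2}$. We twice apply the first fact to a function of a Gaussian matrix that is Lipschitz only on an operator norm ball of probability $1-e^{-cn}$. The function is then composed with the Frobenius projection on that ball. Its increments are polynomially bounded in both cases, so that this changes its mean by $o(1)$.

\section{Optimality conditions}
\label{sec:opt}

Let $\cU$ be the set of symmetric matrices with entries in $[-1,1]$. For $X\in\cS$, $U\in\cU$ and $\lambda\in\mathbb{R}$, one has
\begin{equation}
\label{eq:gap}
\lambda-f(X)=\langle\lambda I-\Sigma+\rho U,X\rangle+\rho\,\big(\|X\|_1-\langle U,X\rangle\big),
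\end{equation}
and the last term is nonnegative.

\begin{lmm}
\label{lmm:dual}
There exists $U\in\cU$ such that $S=f^*I-\Sigma+\rho U$ is positive semidefinite. For any such $U$, every solution $X$ of (\ref{eq:P}) satisfies $SX=0$.
\end{lmm}
\begin{proof}
Since $f(X)=\min_{U\in\cU}\langle\Sigma-\rho U,X\rangle$, the minimax theorem gives $f^*=\min_{U\in\cU}\lambda_{\max}(\Sigma-\rho U)$. Identity (\ref{eq:gap}) with $\lambda=f^*$ gives $\langle S,X\rangle=0$.
\end{proof}

The rank of a solution is thus at most the multiplicity of the top eigenvalue of a perturbation of $\Sigma$. This gives a bound for any convex penalty.

\begin{lmm}
\label{lmm:lip}
Let $h:\mathbb{S}^n\to\mathbb{R}$ be convex and $\Lambda$-Lipschitz for the Frobenius norm. If a maximizer of $\Tr(\Sigma X)-h(X)$ on $\cS$ has rank at least $p$, then
\[\min_{\lambda\in\mathbb{R}}\sum_{j=1}^p(\lambda_j-\lambda)^2\le\Lambda^2.\]
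\end{lmm}
\begin{proof}
The maximizer also maximizes $\langle\Sigma-\Gamma,\cdot\rangle$ on $\cS$ for some subgradient $\Gamma$ of $h$, and $\|\Gamma\|_F\le\Lambda$. The $p$ largest eigenvalues of $\Sigma-\Gamma$ are therefore equal. The claim follows from the Hoffman--Wielandt inequality.
\end{proof}

\section{Random matrix estimates}
\label{sec:rmt}

\subsection{The largest eigenvalues of the covariance matrix}

Define $\gamma=\big(3\pi(1+\sqrt\alpha)^2/(2\alpha^{1/4})\big)^{2/3}$, so that $c_\alpha=(35/(4\pi\gamma^2))^{3/7}$.

\begin{lmm}
\label{lmm:edge}
(a) If $n^{c}\le q=o(n)$, then w.h.p.
\[\max_{j\le q}\big|\lambda_1-\lambda_j-\gamma n^{1/3}j^{2/3}\big|=o(n^{1/3}q^{2/3}).\]
(b) If $s_n\to0$, then $\lambda_1-\lambda_2\ge s_nn^{1/3}$ w.h.p.
\end{lmm}
\begin{proof}
By the rigidity theorem \cite[Theorem 2.10]{BEKYY14}, for any fixed $\varepsilon'>0$, w.h.p.\ $|\lambda_j-nx_j|\le n^{1/3+\varepsilon'}$ for all $j\le\min(m,n)/2$. Here $x_j$ is the point that leaves a mass $j/n$ to its right under the Marchenko--Pastur density
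\[\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x},\qquad x_\pm=(1\pm\sqrt{m/n})^2.\]
Near $x_+$ this density is asymptotic to $\alpha^{1/4}\sqrt{x_+-x}/(\pi x_+)$. Hence $x_+-x_j=(\gamma+o(1))(j/n)^{2/3}$ for $j\le q$, and (a) follows by taking $\varepsilon'$ small. By \cite{RRV11}, $n^{-1/3}(\lambda_1-\lambda_2)$ converges in law to a multiple of the first spectral gap of the stochastic Airy operator, which is almost surely positive. This proves (b).
\end{proof}

The penalty of (\ref{eq:P}) is $\rho n$-Lipschitz. For $n^{-2/3+\varepsilon}\le\rho=o(\sqrt n)$, Lemmas \ref{lmm:lip} and \ref{lmm:edge} therefore bound the rank by $C\rho^{6/7}n^{4/7}$. Section \ref{sec:small} shows that the $l_1$ penalty attains this order, which is the largest possible for its Lipschitz constant.

\subsection{Kernel matrices}

\begin{lmm}
\label{lmm:kernel}
Let $n^c\le q\le Cn$, and let $D\succeq0$ be a $q\times q$ matrix with $\|D\|_F=1$ and $\|D\|\le C/\sqrt q$. Let $\varphi$ be an odd function with $|\varphi(x)|\le1+|x|$, and suppose that
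\[\E\,\varphi(\sigma\xi)^2\le v,\qquad\big(\E\,\xi\varphi(\sigma\xi)\big)^2\le b\le v\qquad\text{whenever }|\sigma-1|\le\ell/\sqrt q.\]
For independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb{R}^q$, set $R_{ij}=\varphi(g_i^TDg_j)$ for $i\ne j$, and $R_{ii}=0$. Then
\[\E\|R\|\lesssim\sqrt{\ell(nv+\ell^4)}+n\sqrt{b/q}+n\,\ell^{3/2}q^{-3/4}\sqrt v.\]
\end{lmm}
\begin{proof}
Split the indices into two sets uniformly at random, and keep the entries of $R$ whose row and column lie in different sets. The result has mean $R/2$, and its norm is that of one off-diagonal block. It follows that $\E\|R\|\le2\,\E\|R'\|$, where $R'_{ij}=\varphi(g_i^TDg'_j)$ for an independent copy $g'_1,\dots,g'_n$.

Given $g_1,\dots,g_n$, the columns $R'_j$ are independent with a common second moment matrix $\Omega$. Rudelson's inequality \cite[Theorem 5.48]{Ver12} states that, conditionally,
\begin{equation}
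\label{eq:rud}
\E\|R'\|\le\sqrt{n\|\Omega\|}+C\sqrt{\ell\;\E\max_j\|R'_j\|^2}.
\end{equation}
Events of probability $e^{-c\ell^2}$ contribute $o(1)$ to the expectations below and are ignored.

Let $\sigma_i=\|Dg_i\|$, and let $\Gamma$ be the Gram matrix of the unit vectors $Dg_i/\sigma_i$. Gaussian concentration gives $|\sigma_i-1|\le\ell/\sqrt q$, $|\Gamma_{ij}|\lesssim\ell/\sqrt q$ for $i\ne j$, and $\|\Gamma\|\lesssim1+n/q$. Expanding each $\varphi(\sigma_i\,\cdot)$ in orthonormal Hermite polynomials yields
\[\Omega=\sum_{k\text{ odd}}\Theta_k\,\Gamma^{\circ k}\,\Theta_k,\]
where $\Gamma^{\circ k}$ is the entrywise power and the $\Theta_k$ are diagonal, with $\Theta_1^2\preceq bI$ and $\sum_k\Theta_k^2\preceq vI$. Bounding $\|\Gamma^{\circ k}\|$ by row sums for $k\ge3$, we get
\[\|\Omega\|\lesssim b\,(1+n/q)+v\,(1+n\ell^3q^{-3/2}).\]
Finally, given $g'_j$, the squared entries of $R'_j$ are independent, have mean at most $v$, and can be truncated at $C\ell^2$. Bernstein's inequality gives $\E\max_j\|R'_j\|^2\lesssim nv+\ell^4$. It remains to take expectations in (\ref{eq:rud}).
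\end{proof}

\section{Small penalties: the $6/7$ law}
\label{sec:small}

In this section we fix $\varepsilon>0$ and assume that
\begin{equation}
\label{eq:small}
n^{-2/3+\varepsilon}\le\rho\le\sqrt n\,\ell^{-40}.
\end{equation}
A matrix whose entries look Gaussian satisfies $\|X\|_1\approx c_0n\|X\|_F$. This suggests comparing (\ref{eq:P}) with the maximization of $\Tr(\Sigma X)-L\|X\|_F$ on $\cS$, where $L=c_0\rho n$. The solution of that program is
\begin{equation}
\label{eq:X0}
X_0=\frac{B}{\Tr(B)},\qquad B=(\Sigma-\nu I)_+,\qquad\text{with $\nu$ such that }\|B\|_F=L.
\end{equation}
We introduce the deterministic quantities
\[r=c_\alpha\rho^{6/7}n^{4/7},\qquad w=\gamma n^{1/3}r^{2/3},\qquad q=\lceil2r\rceil,\qquad\tau=\ell^{-12}w.\]
They satisfy
\begin{equation}
\label{eq:scales}
L^2=\tfrac{8}{35}w^2r,\qquad\rho\asymp w\sqrt r/n,\qquad n^{6\varepsilon/7}\lesssim r\lesssim n\ell^{-34},\qquad\rho\sqrt n=o(\tau).
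\end{equation}
Since $\int_0^1(1-x^{2/3})^2dx=8/35$, Lemma \ref{lmm:edge} gives $\sum_j(\lambda_j-\lambda_1+sw)_+^2=(s^{7/2}+o(1))L^2$ for fixed $s\in(0,3/2)$. Therefore $\nu=\lambda_1-(1+o(1))w$ and, w.h.p.,
\begin{equation}
\label{eq:profile}
\lambda_j-\nu=w\,\big(1-(j/r)^{2/3}+o(1)\big)\qquad\text{uniformly in }j\le q+1.
\end{equation}
In particular $\Tr(B)\asymp wr$ and $\nu-\lambda_{q+1}\ge w/2$. We condition on eigenvalues that satisfy (\ref{eq:profile}).

\subsection{An approximate primal-dual pair}

Let $V\in\mathbb{R}^{n\times q}$ contain the $q$ leading eigenvectors of $\Sigma$, with random signs. Then $B=LVDV^T$ with $D$ diagonal, $\|D\|_F=1$ and $\|D\|\lesssim q^{-1/2}$. The matrix $V$ is uniformly distributed and independent of the eigenvalues. We may thus write $V=G(G^TG)^{-1/2}$ for an $n\times q$ standard Gaussian matrix $G$, and w.h.p.
\begin{equation}
\label{eq:GV}
\|G/\sqrt n-V\|\le3\sqrt{q/n}\lesssim\ell^{-17}.
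\end{equation}
Set $M=GDG^T$, and let $U^0\in\cU$ have the entries $\mathrm{sign}(M_{ij})$ off the diagonal and zeros on it.

\begin{lmm}
\label{lmm:pair}
The following statements hold w.h.p.
\begin{itemize}
\item[(a)] $\|\rho U^0-B\|\le\tau$.
\item[(b)] $\nu-2\tau\le f(X_0)\le f^*\le\nu+\tau$.
\item[(c)] Every matrix $U$ as in Lemma \ref{lmm:dual} satisfies $\|U-U^0\|_F=o(n)$.
\end{itemize}
\end{lmm}
\begin{proof}
(a) Let $R$ be the matrix of Lemma \ref{lmm:kernel} for the rows of $G$ and $\varphi(x)=\mathrm{sign}(x)-c_0x$. Then
\[\rho U^0=\frac Ln M-\frac Ln\mathrm{Diag}(M)+\rho R.\]
By (\ref{eq:GV}), $\|\frac LnM-B\|\lesssim w\sqrt{q/n}=o(\tau)$. The diagonal entries of $M$ are $O(\sqrt q)$ w.h.p., so the second term has norm $O(wq/n)=o(\tau)$. Since $\E\,\xi\varphi(\sigma\xi)=c_0(1-\sigma)$, Lemma \ref{lmm:kernel} applies with $v\asymp1$ and $b=\ell^2/q$. It gives
\[\rho\,\E\|R\|\lesssim w\,\big(\sqrt{\ell r/n}+\ell^{3/2}r^{-1/4}\big)=o(\tau),\]
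and Markov's inequality concludes.

(b) By (a), $f^*\le\lambda_{\max}(\Sigma-\rho U^0)\le\lambda_{\max}(\Sigma-B)+\tau=\nu+\tau$. Let $\tilde M=LM/(n\Tr(B))$. The matrix $X_0-\tilde M$ has rank at most $q$ and operator norm $O(\sqrt{q/n}/r)$, whence
\begin{equation}
\label{eq:Mt}
\|X_0-\tilde M\|_1\lesssim\sqrt n,\qquad\|\tilde M\|_1-\langle U^0,\tilde M\rangle=\Tr(\tilde M)\lesssim1.
\end{equation}
As $\langle\Sigma,X_0\rangle=\nu+\langle B,X_0\rangle$, we obtain $f(X_0)\ge\nu+\langle B-\rho U^0,X_0\rangle-C\rho\sqrt n\ge\nu-2\tau$.

(c) Identity (\ref{eq:gap}) and (b) give $\rho(\|X_0\|_1-\langle U,X_0\rangle)\le3\tau$. By (\ref{eq:Mt}), the same holds for $\tilde M$ with $4\tau$. Since $L/(n\Tr(B))\asymp1/(n\sqrt r)$, this implies
\[\sum_{i\ne j}|M_{ij}|\,|U_{ij}-U^0_{ij}|\lesssim\ell^{-12}n^2.\]
Given the $i$-th row of $G$, the entry $M_{ij}$ is Gaussian, with a variance that is close to one w.h.p. By Markov's inequality, only $o(n^2)$ entries satisfy $|M_{ij}|\le1/\ell$. Hence $\|U-U^0\|_F^2\le2\|U-U^0\|_1=o(n^2)$.
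\end{proof}

\subsection{The $l_1$ norm on a random subspace}

For $T\succeq0$, let $T_{[k]}$ be obtained from $T$ by setting its $k-1$ largest eigenvalues to zero. Let $N(T)=\E\|Tg\|$, with $g$ a standard Gaussian vector. This is a nondecreasing and $1$-Lipschitz function of the eigenvalues of $T$, and
\begin{equation}
\label{eq:N}
N(T)\ge c_0\|T\|_F,\qquad N(T)\ge\|T\|_F-\|T\|.
\end{equation}
The first bound follows from $\|T\|_F\|Tg\|\ge\sum_jT_{jj}^2|g_j|$ for diagonal $T$, and the second from the Gaussian Poincar\'e inequality. The next lemma shows that no term of much smaller rank, however large, can cancel the $l_1$ norm of a matrix supported on a random subspace.

\begin{lmm}
\label{lmm:rigid}
W.h.p., the following holds for all $1\le k\le q$, all $Z\succeq0$ in $\mathbb{S}^n$ with $\rank(Z)\le k/\ell^6$, and all $T\succeq0$ in $\mathbb{S}^q$ with $\Tr(T)\le1$:
\[\Big\|Z+\frac1nGTG^T\Big\|_1\ge c_0\,n\,N(T_{[k]})-\frac{Cn}{\ell^2\sqrt k}.\]
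\end{lmm}
\begin{proof}
Fix $k$ and work on the event $\|G\|\le2\sqrt n$. With $z=n\sqrt k\,Z$, the claim reads
\begin{equation}
\label{eq:rigid}
\|z+\sqrt k\,GTG^T\|_1\ge c_0n^2\sqrt k\,N(T_{[k]})-Cn^2/\ell^2.
\end{equation}

We first reduce to finitely many matrices $T$. Keeping only the $\lceil k\ell^4\rceil$ largest eigenvalues changes $T$ by at most $1/(\ell^2\sqrt k)$ in Frobenius norm, and hence both sides of (\ref{eq:rigid}) by $O(n^2/\ell^2)$. Then $T=YY^T$ with $Y$ in the unit Frobenius ball of $\mathbb{R}^{q\times\lceil k\ell^4\rceil}$, and $Y$ can be replaced by a point of an $n^{-2}$-net of this ball. The net has at most $\exp(Cqk\ell^5)\le\exp(Cnk/\ell^5)$ points.

We next reduce to finitely many matrices $z$. The entries of $\sqrt k\,GTG^T$ lie in $[-4n^2,4n^2]$. Clipping the entries of $z$ to this interval can only decrease the left side of (\ref{eq:rigid}). Rounding them down to multiples of $1/n$ then changes it by at most $n$. Let $k'=\lfloor k/\ell^6\rfloor$. The rounded matrix is determined by the signs of at most $9n^5$ quadratic polynomials in the $nk'$ entries of a factor of $z$. A family of $s$ quadratic polynomials in $a\le s$ variables has at most $(100s/a)^a$ sign patterns \cite[Theorem 6.2.1]{Mat02}. There are thus at most $\exp(Cnk'\ell)\le\exp(Cnk/\ell^5)$ rounded matrices.

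Now fix $T$ and a rounded matrix $z$. By rotation invariance, we may assume that $T$ is diagonal with decreasing entries. Condition on the first $k-1$ columns of $G$, and absorb their contribution in $z$. The left side of (\ref{eq:rigid}) becomes
\[F(G)=\|z+\sqrt k\,GT_{[k]}G^T\|_1,\]
which depends only on the other columns. Each off-diagonal entry of $GT_{[k]}G^T$ is symmetrically distributed, with mean absolute value $c_0N(T_{[k]})$. Therefore
\[\E F\ge c_0n(n-1)\sqrt k\,N(T_{[k]}),\qquad\text{where }\sqrt k\,N(T_{[k]})\le1.\]
Since $\|T_{[k]}\|\le1/k$, the function $F$ is $4n^{3/2}k^{-1/2}$-Lipschitz on the ball of radius $2\sqrt n$. The probability that $G$ lies in this ball and $F\le\E F-n^2/\ell^2$ is thus at most $2\exp(-cnk/\ell^4)$. A union bound over $T$, $z$ and $k$ completes the proof.
\end{proof}

\subsection{The rank of the solutions}

\begin{thrm}
\label{thm:law}
Suppose that Assumption \ref{ass:1} and condition (\ref{eq:small}) hold. W.h.p., every solution $X$ of (\ref{eq:P}) satisfies
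\[\rank(X)=(c_\alpha+o(1))\,\rho^{6/7}n^{4/7}\qquad\text{and}\qquad\|X-X_0\|_*=o(1),\]
with $c_\alpha$ given by (\ref{eq:c}) and $X_0$ by (\ref{eq:X0}). The second estimate and the lower bound on the rank hold for every $X\in\cS$ with $f(X)\ge f^*-\rho$.
\end{thrm}
\begin{proof}
\emph{Upper bound.} The matrix $S$ of Lemma \ref{lmm:dual} decomposes as
\[S=(\nu I-\Sigma)_++E_1+E_2,\qquad E_1=(f^*-\nu)I+\rho U^0-B,\qquad E_2=\rho(U-U^0).\]
By Lemma \ref{lmm:pair}, $\|E_1\|\le3\tau=o(w)$ and $\|E_2\|_F=o(w\sqrt r)$. Fix $\theta\in(0,1/2)$, and let $\mathcal{W}$ be spanned by the eigenvectors of $\Sigma$ with $\lambda_j\le\nu-\theta w$. By (\ref{eq:profile}), its codimension is $((1+\theta)^{3/2}+o(1))r$. Every unit vector $x\in\mathcal{W}\cap\ker S$ satisfies $x^TE_2x\le-\theta w/2$, so that
\[\dim(\mathcal{W}\cap\ker S)\le4\|E_2\|_F^2/(\theta w)^2=o(r).\]
As $\theta$ is arbitrary, every solution has rank at most $\dim\ker S\le(1+o(1))r$.\\

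\emph{Localization.} Let now $X\in\cS$ satisfy $f(X)\ge f^*-\rho$, so that $f(X)\ge\nu-3\tau$. Lemma \ref{lmm:pair}(a) gives
\[f(X)\le\langle\Sigma-\rho U^0,X\rangle\le\nu+\tau-\langle(\nu I-\Sigma)_+,X\rangle.\]
Moreover, $\rho\|X\|_1\le\lambda_1-f(X)\lesssim w$. With $P=VV^T$, it follows that
\begin{equation}
\label{eq:leak}
\Tr((I-P)X)\le8\ell^{-12},\qquad\|X\|_1\lesssim n/\sqrt r.
\end{equation}

\emph{A lower bound on the penalty.} Let $T=V^TXV$. We claim that
\begin{equation}
\label{eq:key}
\|X\|_1\ge c_0\,n\,N(T_{[j]})-\frac{Cn}{\ell^2\sqrt j}\qquad\text{for all }1\le j\le q.
\end{equation}
Take $k=\lceil j/2\rceil$ and $k'=\lfloor k/\ell^6\rfloor$, so that $k+k'\le j$. Write $X=Z+X'$, where $Z$ carries the $k'$ largest eigenvalues of $X$. Then $\|X'\|_F^2\le\|X'\|\le\ell^6/k$. With $T'=V^TX'V$, estimates (\ref{eq:leak}) and (\ref{eq:GV}) give
\begin{align*}
\|X'-VT'V^T\|_F&\le2\sqrt{\|X'\|\,\Tr((I-P)X)}\lesssim\ell^{-3}k^{-1/2},\\
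\|VT'V^T-GT'G^T/n\|_F&\lesssim\ell^{-17}\|X'\|_F\le\ell^{-14}k^{-1/2}.
\end{align*}
Lemma \ref{lmm:rigid}, applied to $Z$ and $T'$, thus yields (\ref{eq:key}) with $N(T'_{[k]})$ in place of $N(T_{[j]})$. Since $T-T'$ has rank at most $k'$, the $(i+k')$-th eigenvalue of $T$ is at most the $i$-th eigenvalue of $T'$. Hence $N(T'_{[k]})\ge N(T_{[j]})$, which proves the claim.\\

\emph{Identification of $X$.} By (\ref{eq:N}), (\ref{eq:leak}) and (\ref{eq:key}), the eigenvalues of $T$ with indices in $[j,2j)$ have a sum of at most
\[\sqrt j\,\|T_{[j]}\|_F\lesssim\sqrt{j/r}+\ell^{-2}.\]
Let $j_0=\lceil r/\ell\rceil$ and $\bar T=T_{[j_0]}$. Summing over the powers of two below $j_0$ gives $\Tr(T-\bar T)=o(1)$. Thus $\Tr(\bar T)=1-o(1)$, and $L\|\bar T\|_F\ge L\,\Tr(\bar T)/\sqrt q\gtrsim w$.

As $\|\bar T\|\le\ell/r$, inequality (\ref{eq:key}) with $j=j_0$ and the second bound in (\ref{eq:N}) give $\rho\|X\|_1\ge L\|\bar T\|_F-o(w)$. Consequently,
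\[\nu-3\tau\le f(X)\le\nu+\langle B,X\rangle-\rho\|X\|_1\le\nu+L\big(\langle D,\bar T\rangle-\|\bar T\|_F\big)+o(w).\]
The matrices $D$ and $\bar T/\|\bar T\|_F$ have unit Frobenius norm, and we have just shown that their inner product tends to one. Their distance is then $o(1)$ in Frobenius norm, and $o(\sqrt q)=o(\Tr(D))$ in trace norm. Normalizing the traces gives $\|\bar T-D/\Tr(D)\|_*=o(1)$. Since $\|X-VTV^T\|_*\le2\sqrt{\Tr((I-P)X)}$, we conclude that $\|X-X_0\|_*=o(1)$.

Finally, if $\rank(X)\le(1-\theta)r$ for a fixed $\theta>0$, then
\[\|X-X_0\|_*\ge\sum_{j>(1-\theta)r}\frac{(\lambda_j-\nu)_+}{\Tr(B)},\]
which is bounded away from zero by (\ref{eq:profile}). Hence $\rank(X)\ge(1-o(1))r$.
\end{proof}

\section{Large penalties: almost full rank}
\label{sec:large}

When $\rho$ is comparable to the off-diagonal entries of $\Sigma$, it is convenient to rescale. Let
\[t=\rho/\sqrt m,\qquad\Delta_i=(\Sigma_{ii}-m)/\sqrt m,\qquad W_{ij}=\Sigma_{ij}/\sqrt m\quad(i\ne j).\]
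Then $f(X)=m-\rho+\sqrt m\,g(X)$ on $\cS$, with the \emph{gain}
\[g(X)=\sum_i\Delta_iX_{ii}+\sum_{i\ne j}\big(W_{ij}X_{ij}-t|X_{ij}|\big).\]
The reference value $m-\rho$ is the mean of $f(e_1e_1^T)$. W.h.p.\ $\max_i|\Delta_i|\le3\sqrt\ell$. We write $g^*$ for the largest gain, and $H_s$ for the soft-thresholded matrix with zero diagonal and entries $\mathrm{sign}(W_{ij})(|W_{ij}|-s)_+$. Given the $i$-th column $a_i$ of $A$, the variables $W_{ij}$, $j\ne i$, are independent centered Gaussians with variance $\|a_i\|^2/m$.\\

In this section we assume that
\begin{equation}
\label{eq:large}
\sqrt n\,\ell^{-40}\le\rho\le\sqrt{m(2\ell-1000\log\ell)}.
\end{equation}
Set $v=\E(|\xi|-t)_+^2$ and $d=nv$. For $a\in\{2,4\}$ and $s\ge0$, one has
\begin{equation}
\label{eq:tail}
\E(|\xi|-s)_+^a\asymp e^{-s^2/2}(1+s)^{-a-1}.
\end{equation}
Hence $d\ge\ell^{498}$ for large $n$, and multiplying $t$ by $1+O(1/\ell)$ changes $v$ only by a bounded factor. We put $H=H_{t-t/\ell}$. Lemma \ref{lmm:kernel} with $q=m$ and $D=I/\sqrt m$ bounds $\E\|H_t\|$ and $\E\|H\|$ by $C\sqrt{\ell d}$. Therefore, w.h.p.,
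\begin{equation}
\label{eq:Hnorm}
\|H_t\|\le\ell\sqrt d,\qquad\|H\|\le\ell\sqrt d.
\end{equation}

\subsection{The optimal gain}

\begin{lmm}
\label{lmm:gain}
W.h.p., $g^*\gtrsim\sqrt d/\ell$.
\end{lmm}
\begin{proof}
Condition on a column $a_i$ with $|\,\|a_i\|-\sqrt m\,|\le\ell$. By (\ref{eq:tail}), the squared norm of the $i$-th row of $H_t$ has a mean of order $d$ and a variance $O(d)$. It is thus at least $cd$ with probability $1-o(1)$. By Markov's inequality this holds for half of the rows w.h.p., so that $\|H_t\|_F^2\gtrsim nd$. The matrix $X=(I+H_t/\|H_t\|)/n$ belongs to $\cS$, and
\[g(X)\ge\frac{\|H_t\|_F^2}{n\|H_t\|}-3\sqrt\ell\gtrsim\frac{\sqrt d}{\ell}.\]
\end{proof}

\subsection{The gain of low-rank matrices}

A matrix that has both a low rank and a small $l_1$ norm is almost supported on the span of a few sparse vectors. We first show that $H$ is small on all such subspaces. A \emph{grid vector} is a vector whose entries are multiples of $n^{-2}$ in $[-1,1]$.

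\begin{lmm}
\label{lmm:sub}
W.h.p., the following holds for all $h,s\ge1$. If $\Pi$ is the orthogonal projector on the span of at most $h$ grid vectors, having at most $s$ nonzero entries in total, then
\[\|\Pi H\Pi\|_F\lesssim h\sqrt v+\sqrt{s\ell}.\]
\end{lmm}
\begin{proof}
Changing the sign of a column of $A$ preserves its distribution. Hence $\E H_{ij}H_{kl}=0$ unless $\{i,j\}=\{k,l\}$. For a fixed $\Pi$, this gives
\[\E\|\Pi H\Pi\|_F^2\le\big(\Tr(\Pi)^2+\|\Pi\|_F^2\big)\,\E H_{12}^2\lesssim h^2v.\]
On the ball $\|A\|\le2(\sqrt m+\sqrt n)$, the map $A\mapsto\|\Pi H\Pi\|_F$ has a bounded Lipschitz constant. For $C$ large, the probability that $A$ lies in this ball and that the map exceeds its mean by $C\sqrt{s\ell}$ is thus at most $n^{-6s}$. A subspace has a basis of at most $n$ vectors, and each nonzero entry is specified by its vector, its position and its value. There are therefore at most $(Cn^4)^s$ projectors to consider for each $s$, and a union bound concludes.
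\end{proof}

\begin{lmm}
\label{lmm:lowrank}
W.h.p., every $X\in\cS$ with $\rank(X)\le n\ell^{-1000}$ satisfies $g(X)\lesssim\ell^{-30}\sqrt d$.
\end{lmm}
\begin{proof}
Let $p=\rank(X)$, $K=\|X\|_1$ and $\delta=1/\lceil\ell^{43}\rceil$. Since $|W_{ij}-H_{ij}|\le t-t/\ell$ for $i\neq j$,
\begin{equation}
\label{eq:gX}
g(X)\le3\sqrt\ell+\langle H,X\rangle-\frac t\ell(K-1).
\end{equation}
Write $X=\sum_kX_k$, where $k\le p$ runs over the powers of two and $X_k$ carries the eigenvalues with indices in $[k,2k)$. Then $\rank(X_k)\le k$ and $\|X_k\|_F\le k^{-1/2}$. Fix $k$, and set $k_1=k\delta^{-4}$ and $h=k\delta^{-10}$. Both are $o(n)$.\\

Let $\hat X$ be obtained from $X$ by deleting the entries of modulus below $1/(Kk_1)$, and rounding the others toward zero to multiples of $n^{-2}$. Then $\hat X$ has at most $K^2k_1$ nonzero entries, and $\|X-\hat X\|_F^2\le2/k_1$. Let $J$ be the set of columns of $\hat X$ that have more than $K^2k_1/h$ nonzero entries, so that $|J|\le h$. Let $\hat X'$ be $\hat X$ with these columns set to zero. The matrix $X$ is within $k_1^{-1/2}$ of a matrix of rank $k_1$ in Frobenius norm. Hence $\hat X'$ is within $(1+\sqrt2)k_1^{-1/2}$ of such a matrix.

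By \cite{GS12}, any matrix has $2k_1$ columns such that projecting it on their span gives a Frobenius error at most $\sqrt2$ times that of its best approximation of rank $k_1$. Choose such columns for $\hat X'$. Let $\Pi$ be the projector on the span of these columns and of the vectors $e_j$, $j\in J$, and let $Q=I-\Pi$. As $Q\hat XQ=Q\hat X'Q$, we have $\|QXQ\|_F\le5k_1^{-1/2}$. From $0\preceq X_k\preceq X$, it follows that
\[\Tr(QX_kQ)\le\sqrt k\,\|QXQ\|_F\le5\delta^2,\qquad\|X_k-\Pi X_k\Pi\|_*\le2\sqrt{\Tr(QX_kQ)}\le5\delta.\]

The range of $\Pi$ is spanned by at most $3h$ grid vectors, with at most
\[h+2K^2k_1^2/h=k\,(\delta^{-10}+2\delta^2K^2)\]
nonzero entries. Lemma \ref{lmm:sub} and (\ref{eq:Hnorm}) give
\[\langle H,X_k\rangle\le\frac{\|\Pi H\Pi\|_F}{\sqrt k}+5\delta\|H\|\lesssim\delta^{-10}\sqrt{kv}+\delta^{-5}\sqrt\ell+\delta K\sqrt\ell+\delta\ell\sqrt d.\]
Summing over the $O(\ell)$ values of $k$, we obtain
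\[\langle H,X\rangle\lesssim\ell^{430}\sqrt{pd/n}+\ell^{217}+\ell^{-41.5}K+\ell^{-41}\sqrt d.\]
Since $t/\ell\gtrsim\ell^{-41}$, the term in $K$ is absorbed by the last term of (\ref{eq:gX}). The other terms are $O(\ell^{-30}\sqrt d)$, because $p\le n\ell^{-1000}$ and $d\ge\ell^{498}$.
\end{proof}

\begin{thrm}
\label{thm:full}
Suppose that Assumption \ref{ass:1} and condition (\ref{eq:large}) hold. W.h.p., every $X\in\cS$ of rank at most $n(\log n)^{-1000}$ satisfies $g(X)\le g^*/\log n$. Every $X\in\cS$ with $f(X)\ge f^*-\rho$, and in particular every solution of (\ref{eq:P}), has a rank larger than $n(\log n)^{-1000}$.
\end{thrm}
\begin{proof}
The first claim follows from Lemmas \ref{lmm:gain} and \ref{lmm:lowrank}. If $f(X)\ge f^*-\rho$, then $g(X)\ge g^*-t=(1-o(1))g^*$, which gives the second.
\end{proof}

The algorithm of \cite{JBAS08} replaces $|x|$ by $\sqrt{x^2+\kappa^2}$ in (\ref{eq:P}), and adds columns to a factor $Y$ until $YY^T$ solves the smoothed program. The above theorems bound from below the number of columns it has to reach.

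\begin{crllr}
Suppose that Assumption \ref{ass:1} holds and that $0\le\kappa\le n^{-2}$. W.h.p., if $Y\in\mathbb{R}^{n\times p}$ and $YY^T$ solves the smoothed program, then $p\ge(c_\alpha-o(1))\rho^{6/7}n^{4/7}$ under (\ref{eq:small}), and $p>n(\log n)^{-1000}$ under (\ref{eq:large}).
\end{crllr}
\begin{proof}
Smoothing lowers the objective by an amount between $0$ and $\rho n^2\kappa\le\rho$. Hence $f(YY^T)\ge f^*-\rho$, and Theorems \ref{thm:law} and \ref{thm:full} apply.
\end{proof}

\section{Extreme penalties: rank-one solutions}
\label{sec:one}

\begin{thrm}
\label{thm:tiny}
Suppose that Assumption \ref{ass:1} holds and that $\rho=o(n^{-2/3})$. W.h.p., program (\ref{eq:P}) has a unique solution $xx^T$, and $x$ is within $o(1)$ of a dominant unit eigenvector of $\Sigma$.
\end{thrm}
\begin{proof}
The matrix $U$ of Lemma \ref{lmm:dual} satisfies $\|\rho U\|\le\rho n$, which is $o(\lambda_1-\lambda_2)$ w.h.p.\ by Lemma \ref{lmm:edge}(b). By the Weyl and Davis--Kahan inequalities, the top eigenvalue of $\Sigma-\rho U$ is simple, and its eigenvector $x$ is within $o(1)$ of that of $\Sigma$. The condition $SX=0$ forces $X=xx^T$.
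\end{proof}

The upper limit in (\ref{eq:large}) is sharp to leading order. Just above it, the rank falls from almost $n$ to one.

\begin{thrm}
\label{thm:huge}
Suppose that Assumption \ref{ass:1} holds and that $\rho\ge\sqrt{2m\log n}$. W.h.p., the unique solution of (\ref{eq:P}) is $e_{i_*}e_{i_*}^T$, where $i_*$ maximizes $\Sigma_{ii}$.
\end{thrm}
\begin{proof}
We use the notation of Section \ref{sec:large}. Let $s=\sqrt{2\ell}\le t$. There is a matrix $U\in\cU$ with unit diagonal such that
\[\Sigma-\rho U=(m-\rho)I+\sqrt m\,\big(\mathrm{Diag}(\Delta)+H_s\big).\]
By (\ref{eq:gap}), it suffices to show that $e_{i_*}$ spans the dominant eigenspace of $\mathrm{Diag}(\Delta)+H_s$.

Let $F(x)=\Prob(\Delta_1>x)$, and define $u$ by $nF(u)=\ell^{1/4}$. The $\Delta_i$ are independent, so that $\Delta_{i_*}>u$ w.h.p. The moderate deviations of the $\chi^2$ law give $-\log F(x\sqrt\ell)=(x^2/4+o(1))\ell$ for fixed $x>0$, whence $u=(2+o(1))\sqrt\ell$. The function $-\log F$ is convex, because the $\chi^2$ density is log-concave. Its slope at $u$ is thus at most that of its chord between $2.1\sqrt\ell$ and $2.2\sqrt\ell$, which is less than $\theta=1.1\sqrt\ell$. Therefore
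\[F(u-x)\le e^{\theta x}F(u)\qquad\text{for all }x\ge0.\]

Let $R_i=\sum_j|(H_s)_{ij}|$. We can write $W_{ij}=\|a_i\|\,\xi_j/\sqrt m$, with standard Gaussian variables $\xi_j$ that are independent of each other and of $a_i$. Set $\sigma=1+\ell/\sqrt m$. Except with probability $o(1/n)$, one has $R_i\le\bar R=\sum_{j\ne i}(\sigma|\xi_j|-s)_+$. Since $s/\sigma^2-\theta\gtrsim\sqrt\ell$,
\[\beta=\E\big[e^{\theta(\sigma|\xi|-s)};\,\sigma|\xi|>s\big]\lesssim\frac{e^{-s^2/2\sigma^2}}{s/\sigma^2-\theta}\lesssim\frac1{n\sqrt\ell}.\]
It follows that
\begin{align*}
\Prob(R_i>0,\ \Delta_i+R_i>u)&\le F(u)\,\E\big[e^{\theta\bar R};\,\bar R>0\big]+o(1/n)\\
&\le F(u)\big((1+\beta)^n-1\big)+o(1/n)=o(1/n).
\end{align*}
W.h.p., every index with $R_i>0$ thus satisfies $\Delta_i+R_i\le u<\Delta_{i_*}$. In particular $R_{i_*}=0$, and $e_{i_*}$ is an eigenvector with eigenvalue $\Delta_{i_*}$. By Gershgorin's theorem, all the other eigenvalues are strictly smaller.
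\end{proof}

\section{Conclusion}

We have described the rank of the solutions of the $l_1$-penalized relaxation of sparse PCA, for Gaussian data of proportional dimensions and outside two narrow windows of penalties. The rank grows like $\rho^{6/7}n^{4/7}$, remains within a logarithmic factor of $n$ while the penalty is at the noise level, and returns to one at $\rho\sim\sqrt{2m\log n}$. For a fixed penalty, the solution still has a rank much smaller than $n$, but a factorization needs of the order of $n^{4/7}$ columns to represent it. At the noise level, it needs $n^{1-o(1)}$ columns to achieve a constant fraction of the optimal gain. The analysis does not cover data with a planted sparse component, for which the relaxation can be tight at intermediate penalties. It also leaves open whether $\rank(X)/n$ has a positive limit when $\rho/\sqrt m$ is fixed.

\end{document}
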